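# The Cost of Universality for Graph Neural Networks with Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gonon, Meyer-Brandis and Weber (2026) proved that permutation-equivariant neural networks (PENNs) with random node features approximate every measurable equivariant function on graphs of fixed size in probability. We strengthen this theorem under the same hypotheses. The PENN needs at most three times as many weights as an unconstrained ReLU network for the target, plus a logarithmic term that cannot be removed. It can also be chosen with scalar messages, or so that with high probability it is exactly equivariant on all graphs at once. For uniform approximation we determine the universal message dimensions exactly. For $s$ times continuously differentiable targets on graphs with $D$ real coordinates, and independent uniform features, the optimal number of weights at error $\varepsilon$ and failure probability $\delta$ is $\Theta(\varepsilon^{-D/(2s)}+\log(1/\delta))$. The previous upper bound had an exponent growing like $\delta^{-2}$.

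## 1 Introduction

Message-passing graph neural networks (GNNs) cannot separate graphs that the 1-Weisfeiler–Leman test fails to separate (Xu et al., 2019; Morris et al., 2019). Appending random features to the nodes removes this obstruction. Gonon, Meyer-Brandis and Weber (2026), henceforth GMW, proved a very general result of this kind for the single-layer PENN architecture.

Let $G$ be a random directed graph with $N$ nodes and real node and edge features, and let $R$ be random features that distinguish the nodes. The main theorem of GMW states that for every measurable equivariant $f$ and all $\varepsilon,\delta>0$, some PENN $P$ satisfies

$$
\mathbb P\big(\|f(G)-P(G,R)\|\le\varepsilon\big)\ge1-\delta. \tag{1}
$$

The theorem does not bound the size of $P$, and the resulting function of the graph need not be equivariant. For independent uniform features, its proof uses messages of dimension of order $N^4/\delta^2$.

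Our first contribution, Theorem 3, addresses these three points under the same hypotheses. Starting from any ordinary ReLU network $\Phi$ that approximates the target, we obtain (1) with three times the weights of $\Phi$ plus a logarithmic term. Two variants give scalar messages and, with probability at least $1-\delta$, exact equivariance. Propositions 5 and 6 show that neither term of the size bound can be dropped. Theorem 7 shows that scalar messages no longer suffice when the approximation must be uniform over graphs, and gives the exact thresholds.

Our second contribution is the optimal rate for targets with $s\ge2$ bounded derivatives. Let $d$ and $d'$ be the node and edge feature dimensions. GMW bound the number of weights by

$$
c_1(\delta)\,\varepsilon^{-c_2/(s-1)}\log^2(1/\varepsilon),\qquad\text{where } c_2\ge 4N^4d'/\delta^2 .
$$

Theorem 8 shows that for $N\ge4$ the correct order is

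$$
\varepsilon^{-D/(2s)}+\log(1/\delta),\qquad D=Nd+N(N-1)d'.
$$

For $N=10$, $d=d'=1$, $s=2$ and $\delta=0.01$, the exponent falls from more than $4\cdot10^8$ to $25$.

Section 2 fixes notation, and Section 3 describes the model and earlier work. Sections 4 and 5 treat universality and rates, and Section 6 concludes. The appendices contain the network constructions and the remaining lower bounds.

## 2 Notation and Domain of Graphs

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the maximum norm, and $\log$ for the binary logarithm. A ReLU network $\Phi$ alternates affine maps with the componentwise map $u\mapsto u_+=\max(u,0)$, without skip connections. Its depth $L(\Phi)$ is the number of affine maps. Its size $M(\Phi)$ is the number of nonzero weights, including biases.

We fix $N\ge2$ and dimensions $d,d',d_r\ge1$. The letter $C$ denotes a quantity bounded by a universal polynomial in $N+d+d'+d_r$. It may change between occurrences.

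**The domain of graphs.** A graph is a pair $g=(x,a)$ with node features $x_j\in\mathbb R^d$ and edge features $a_{ij}\in\mathbb R^{d'}$ for $i\ne j$. The in-neighborhood of $j$ is $\mathcal N(j)=\{i:a_{ij}\ne0\}$. Put

$$
e=(N-1)d',\qquad n=d+e,\qquad D=Nn.
$$

A node and its incoming edges then have $n$ coordinates, and the domain of graphs is $\mathbb R^D$. Like GMW, we exclude self-loops. To admit them, set $e=Nd'$ and let $p$ run up to $N-1$ in (7).

A permutation $\sigma\in S_N$ acts by moving node $k$ to position $\sigma(k)$. A map $f:\mathbb R^D\to\mathbb R^{N\times l}$ is *equivariant* if $f(\sigma g)_{\sigma(k)}=f(g)_k$ for all $\sigma,g,k$. Invariant functions are the case in which all rows agree.

## 3 Message-Passing GNNs and Random Node Features

### 3.1 Permutation-Equivariant Neural Networks

We use the architecture of GMW, which goes back to Herzig et al. (2018).

**Definition 1.** For $r\in\mathbb R^{N\times d_r}$ put $\tilde x_j=(x_j,r_j)$. The *PENN* with components $\phi,\psi,\alpha,\rho$ is

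$$
P(g,r)_k=\rho\Big(\tilde x_k,\ \sum_{i\in\mathcal N(k)}\phi(\tilde x_k,a_{ik},\tilde x_i),\ \sum_{j\in[N]}\alpha\Big(\tilde x_j,\sum_{i\in\mathcal N(j)}\psi(\tilde x_j,a_{ij},\tilde x_i)\Big)\Big).
$$

The last argument of $\rho$ is the *readout*. The *message dimensions* $(d_\phi,d_\psi,d_\alpha)$ are the output dimensions of $\phi,\psi,\alpha$, where $0$ means that the component is absent. Unless stated otherwise, the components are ReLU networks. We write $M(P)$ for the sum of their sizes and $L(P)$ for their largest depth.

### 3.2 Random Node Features

GMW assume that, for each $p<1$, some measurable map with finite range separates the rows of $R$ with probability at least $p$. This implies that the rows are almost surely distinct, which is all we assume. The next lemma also gives the converse implication.

For an integer $B\ge2$, let $\mathcal R_B$ be the set of $r$ with $\|r\|\le B$ and $\|r_i-r_j\|\ge1/B$ for $i\ne j$. For $\gamma\in(0,1)$, let $\mathcal R_{B,\gamma}$ be the subset on which every entry of $Br$ has fractional part at most $1-\gamma$. Define

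$$
m_0=\lceil\log(2B^2+1)\rceil,\qquad m=d_rm_0,\qquad b_j=\sum_{p=1}^{d_r}2^{(p-1)m_0}\lfloor Br_{j,p}+B^2\rfloor .
$$

Note that $m\le C\log B$.

**Lemma 2.** *For $r\in\mathcal R_B$, the identifiers $b_1,\dots,b_N$ are distinct integers in $[0,2^m)$. The sets $\mathcal R_{B,\gamma}$ increase to $\mathcal R_B$ as $\gamma\downarrow0$. The sets $\mathcal R_B$ increase to the set of matrices with distinct rows as $B\to\infty$.*

*Proof.* The floors are the digits of $b_j$ in base $2^{m_0}$. Two rows differ by at least $1/B$ in some coordinate, so the corresponding digits differ. The other claims follow from the definitions. ∎

For $r\in\mathcal R_B$, let $\sigma_{r,k}$ be the permutation that puts node $k$ first and orders the other nodes by decreasing identifier.

**Related literature.** Sato et al. (2021) studied the power of random features, and Abboud et al. (2021) and Puny et al. (2020) proved universality on finite and compact domains. GMW is the closest work to ours. From it and from Herzig et al. (2018) we take the plan of reconstructing the graph inside $\rho$. Bechler-Speicher et al. (2024) and Soeteman et al. (2026) study networks whose output is independent of the identifiers. Our exact equivariance holds on an event of high probability, and it uses averaging over permutations as in Murphy et al. (2019). Nerem et al. (2026) show that uniformly Lipschitz networks are not universal across all graph sizes, whereas $N$ is fixed here.

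Encodings by power sums and by sums of powers of two come from Zaheer et al. (2017) and Xu et al. (2019). Tabaghi and Wang (2024) use identifiers to bound the latent dimension of sum decompositions of multiset and tensor functions. Wagstaff et al. (2022) derive dimension lower bounds for set functions from the Borsuk–Ulam theorem, as we do for graphs.

Siegel et al. (2026) obtain rates for Hölder exponents at most one for DeepSets, transformers, and frame-based and bi-Lipschitz invariant models. We use the feedforward rates of Siegel (2023) and Gühring et al. (2020), and adapt the VC-dimension argument of Yarotsky (2017). Aamand et al. (2022) and Amir et al. (2023) exploited collisions of sums inside a linear region. Proposition 6 applies that idea to an exchange of two edges.

## 4 Universality of PENNs with Random Node Features

We first prove the main theorem. We then show that its size bound is sharp and determine the message dimensions needed for uniform approximation.

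### 4.1 Universal Approximation Result

**Theorem 3.** *Let $G$ be a random graph, and let $R$ be random features with almost surely distinct rows, possibly dependent on $G$. Let $f:\mathbb R^D\to\mathbb R^{N\times l}$ be measurable and equivariant, and let $\varepsilon,\delta\in(0,1)$. There exist an integer $B\ge2$ and a ReLU network $\Phi:\mathbb R^D\to\mathbb R^l$ with*

$$
\mathbb P\big(\|G\|\le B,\ \|f(G)\|\le B,\ R\in\mathcal R_B\big)>1-\delta/2, \tag{2}
$$

$$
\mathbb P\Big(\max_{\sigma\in S_N}\|\Phi(\sigma G)-f(\sigma G)_1\|\le\varepsilon/2\Big)\ge1-\delta/2. \tag{3}
$$

*For any such $B$ and $\Phi$, and for each of the following properties, there is a PENN $P$ that has the property and satisfies (1).*

*(i) **Small size.** The message dimensions are $(e,e,D-n)$, and*

$$
M(P)\le3M(\Phi)+C\log(B/\varepsilon),\qquad L(P)\le L(\Phi)+C\log(B/\varepsilon).
$$

*(ii) **Scalar messages.** The message dimensions are $(0,1,1)$, and $M(P)\le3M(\Phi)+C\log(B\Lambda/\varepsilon)$, where $\Lambda\ge1$ is a Lipschitz constant of $\Phi$.*

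*(iii) **Exact equivariance.** The message dimensions are $(e,e,D-n)$, and $M(P)\le3(N-1)!\,M(\Phi)+C\log^2B$. There is a deterministic, continuous, equivariant function $F$ with*

$$
\mathbb P\big(P(g,R)=F(g)\text{ for all }g\in\mathbb R^D\big)\ge1-\delta.
$$

*Proof.* Lemma 2 gives $B$. Apply Lusin's theorem to the finite measure $\sum_\sigma\operatorname{law}(\sigma G)$. It gives a compact set on which $f(\cdot)_1$ is continuous and whose complement has measure at most $\delta/2$. Uniform approximation on this set, by Proposition 12(a), gives $\Phi$.

Put $t'=\lceil\log(2\Lambda/\varepsilon)\rceil$. Intersect the event in (2) with the conditions that $R\in\mathcal R_{B,\gamma}$ and that all entries of $2^{t'}G$ have fractional part at most $1-\gamma$. Since (2) is strict, the intersection has probability at least $1-\delta/2$ for small $\gamma$. Its intersection $E$ with the event in (3) has probability at least $1-\delta$. On $E$, equivariance of $f$ gives

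$$
\|\Phi(\sigma G)-f(G)_k\|\le\varepsilon/2\qquad\text{whenever }\sigma(k)=1. \tag{4}
$$

For (i), apply Proposition 13(a) with $t=\lceil\log(4B/\varepsilon)\rceil$. On $E$, the output at node $k$ is $\theta\,\Phi(\sigma_{R,k}G)$ with $|1-\theta|\le2^{-t}$. By (4), the error is at most $\varepsilon/2+2^{-t}(B+\varepsilon/2)\le\varepsilon$.

For (ii), apply Proposition 14 with precision $t'$. On $E$, the error is at most $\varepsilon/2+\Lambda2^{-t'}\le\varepsilon$.

For (iii), let $\bar\Phi$ be the average of $\Phi\circ\pi$ over all permutations $\pi$ that fix $1$. This is a ReLU network of size at most $(N-1)!\,M(\Phi)$. Let $\bar g$ be $g$ with every entry clipped to $[-B,B]$. Define $F(g)_k=\bar\Phi(\sigma\bar g)$ for any $\sigma$ with $\sigma(k)=1$. The choice of $\sigma$ does not matter, so $F$ is equivariant. Proposition 13(b), applied to $\bar\Phi$, gives a PENN with $P(\cdot,r)=F$ for every $r\in\mathcal R_{B,\gamma}$. Averaging (4) gives (1). ∎

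**Remark 4.** For $N\ge3$, the hypothesis on $R$ is necessary. Let $G$ have zero node features and a single edge, from $i$ to a node other than $j$, and let $f$ be the out-degree. On $\{R_i=R_j\}$, every PENN has equal outputs at $i$ and $j$, so its error is at least $1/2$.

### 4.2 Optimality of the Size Bound

For exchangeable graphs, the comparison with feedforward networks goes both ways for each individual target.

**Proposition 5.** *Suppose that $G$ is independent of $R$ and that $\sigma G$ has the law of $G$ for all $\sigma$.*

*(a) In Theorem 3(i), condition (3) may be replaced by $\mathbb P(\|\Phi(G)-f(G)_1\|>\varepsilon/2)\le\delta/(2N)$.*

*(b) If a PENN $P$ satisfies (1), then some ReLU network $\Phi$ with $M(\Phi)\le C(M(P)+1)$ satisfies $\mathbb P(\|\Phi(G)-f(G)_1\|>\varepsilon)\le2\delta$.*

*Proof.* (a) The proof of Theorem 3(i) evaluates $\Phi$ only at the $N$ graphs $\sigma_{R,k}G$. Given $R$, each has the law of $G$. Apply a union bound.

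(b) By Fubini's theorem, (1) holds with $R$ replaced by some fixed $r$. With probability at least $1-\delta$, the graph lies in a fixed bounded set on which the nonzero $a_{ij}$ are bounded away from zero. On this set, Lemma 10 computes the edge indicators, and formula (6) multiplies the messages by them.

Now unroll $P(\cdot,r)_1$, using at most $N^2$ copies of each component. A component of size $M$ has at most $M$ nonzero outputs. We may assume that its depth is at most $M+1$, since otherwise it is constant. To align the two branches that enter $\rho$, start the shorter one later. Only the input graph and the edge indicators then have to be carried through additional layers. The total size is at most $C(M(P)+1)$. ∎

The logarithmic term is needed even for a distribution on two graphs. Let $g^+$ have the edges $1\to2$, $2\to1$, $3\to4$, $4\to3$. Let $g^-$ have the edges $3\to2$, $2\to1$, $1\to4$, $4\to3$. All node features are zero, and all these edges have the feature $\mathbf 1=(1,\dots,1)$. Put

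$$
f^*(g)_k=\sum_{j\ne k}a_{kj,1}\,a_{jk,1},
$$

so that $f^*(g^+)_1=1$ and $f^*(g^-)_1=0$.

**Proposition 6.** *Let $N\ge4$, let $R$ have i.i.d. rows with any law, and let $G$ be uniform on $\{g^+,g^-\}$ and independent of $R$. Every PENN, even with arbitrary measurable $\phi$ and $\rho$, satisfies*

$$
\mathbb P\big(\|f^*(G)-P(G,R)\|\ge\tfrac12\big)\ge\tfrac12\,8^{-M(\psi)-M(\alpha)}.
$$

*Proof.* A node $j$ whose only in-neighbor is $i$ contributes $H(R_i,R_j)$ to the readout, where

$$
H(u,v)=\alpha\big((0,v),\psi((0,v),\mathbf 1,(0,u))\big).
$$

The readouts of $g^+$ and $g^-$ therefore differ by

$$
H(R_1,R_2)+H(R_3,R_4)-H(R_3,R_2)-H(R_1,R_4).
$$

Only neurons with a nonzero incoming weight can change their activation state. The activation patterns thus partition the domain of $H$ into $K\le2^{M(\psi)+M(\alpha)}$ Borel cells, on each of which $H$ agrees with an affine map. If all four arguments lie in one cell, the difference vanishes.

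For a cell $A$, put $p_A=\mathbb P((R_1,R_2)\in A)$. By two applications of the Cauchy–Schwarz inequality, the probability that all four arguments lie in $A$ is

$$
\mathbb E_{R_1,R_3}\Big[\big(\mathbb E_{R_2}\,\mathbf 1_A(R_1,R_2)\mathbf 1_A(R_3,R_2)\big)^2\Big]
\ge\Big(\mathbb E_{R_2}\big[(\mathbb E_{R_1}\mathbf 1_A(R_1,R_2))^2\big]\Big)^2\ge p_A^4 .
$$

By convexity, the readouts agree with probability at least $\sum_Ap_A^4\ge K^{-3}$. Node 1 has the same features and incoming edge in both graphs, so on this event its two outputs agree. One of them has error at least $1/2$. ∎

For this example, take $\varepsilon=1/4$ and features uniform on $[0,1]$. Then $\Phi$ can be fixed independently of $\delta$, and $B=O(1/\delta)$. Theorem 3(i) and Proposition 6 show that the smallest PENN satisfying (1) has size $\Theta(\log(1/\delta))$ as $\delta\to0$.

### 4.3 Message Dimensions for Uniform Approximation

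GMW also consider the stronger requirement

$$
\mathbb P\Big(\sup_{g\in[0,1]^D}\|f(g)-P(g,R)\|\le\varepsilon\Big)\ge1-\delta. \tag{5}
$$

Call message dimensions *admissible* if

$$
d_\psi\ge e,\qquad d_\alpha\ge D-n,\qquad d_\phi+d_\alpha\ge D-d .
$$

**Theorem 7.** *Let $R$ have almost surely distinct rows. PENNs with message dimensions $(d_\phi,d_\psi,d_\alpha)$ achieve (5) for every $l$, every continuous equivariant $f$, and all $\varepsilon,\delta\in(0,1)$ if and only if these dimensions are admissible.*

*Proof.* Suppose that the dimensions are admissible. Choose $\Phi$ within $\varepsilon$ of $f(\cdot)_1$ on $[0,1]^D$, and choose $B,\gamma$ with $\mathbb P(R\in\mathcal R_{B,\gamma})\ge1-\delta$. Proposition 13(b) gives (5). The converse is Proposition 16. ∎

## 5 Approximation Rates

Fix $l$, an integer $s\ge2$, and $\kappa>0$. Following GMW, let $\mathcal F$ be the class of equivariant $C^s$ maps $\mathbb R^D\to\mathbb R^{N\times l}$ whose partial derivatives of orders $0,\dots,s$ are bounded by $\kappa$ on $[0,1]^D$. Let $R_1,\dots,R_N$ be independent and uniform on $[0,1]$.

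Let $W_{\rm unif}(\varepsilon,\delta)$ be the least $W$ such that every $f\in\mathcal F$ admits a PENN of size at most $W$ satisfying (5). Define $W_{\rm prob}(\varepsilon,\delta)$ in the same way from (1), for all $f\in\mathcal F$ and all $[0,1]^D$-valued $G$ independent of $R$. In the second definition, the PENN may depend on the law of $G$.

**Theorem 8.** *Let $N\ge4$. There are $c,c',\varepsilon_0>0$, depending only on $N,d,d',l,s,\kappa$, such that for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/4$,*

$$
c\Big(\varepsilon^{-\frac D{2s}}+\log\frac1\delta\Big)\le W_{\rm prob}(\varepsilon,\delta)\le W_{\rm unif}(\varepsilon,\delta)\le c'\Big(\varepsilon^{-\frac D{2s}}+\log\frac1\delta\Big).
$$

*One can also achieve (5) with*

$$
L(P)\le c'\log\frac1{\varepsilon\delta},\qquad M(P)\le c'\Big(\varepsilon^{-\frac Ds}\log^2\frac1\varepsilon+\log\frac1\delta\Big).
$$

*Conversely, if size $W$ and depth $L$ suffice for all $f\in\mathcal F$, then $WL\log(2W)\ge c\,\varepsilon^{-D/s}$.*

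*The upper bounds hold for all $N\ge2$, with any admissible message dimensions, and with architectures independent of $f$.*

*Proof.* Take $B=\lceil2N^2/\delta\rceil$ and $\gamma=\delta/(2N)$. Then

$$
\mathbb P(R\notin\mathcal R_{B,\gamma})\le\binom N2\frac2B+N\gamma\le\delta,
$$

and $m=O(\log(1/\delta))$. Apply Proposition 12(b) or (c) to the $l$ coordinates of $f(\cdot)_1$ with accuracy $\varepsilon/2$, and place the resulting networks in parallel to obtain $\Phi$. Proposition 13(a) with $t=\lceil\log(2(\kappa+1)/\varepsilon)\rceil$ gives (5) and both sets of upper bounds.

The inequality $W_{\rm prob}\le W_{\rm unif}$ is immediate. The function $(\kappa/N)f^*$, repeated in all $l$ columns, belongs to $\mathcal F$. For $\varepsilon<\kappa/(2N)$, Proposition 6 therefore gives

$$
W_{\rm prob}\ge\tfrac13\log\tfrac1{2\delta}\ge\tfrac16\log\tfrac1\delta .
$$

Proposition 17 gives both lower bounds in $\varepsilon$. Finally, the larger of two lower bounds is at least half their sum. ∎

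**Discussion.**

- Accuracy and confidence have additive costs. The failure probability affects neither the exponent of $\varepsilon$ nor the constant in front of it.
- For fixed $\delta$ and depth $O(\log(1/\varepsilon))$, which is the regime of GMW, the optimal exponent is $D/s$.
- Proposition 13 applies to every ReLU network. Feedforward bounds for other function classes therefore transfer to PENNs, with overhead polynomial in the graph size.

## 6 Conclusion

A single PENN layer with random features matches an unconstrained ReLU network up to a constant factor and an unavoidable logarithmic term. This gives a quantitative universality theorem for all measurable targets and the optimal rate for smooth targets.

As in GMW, size counts nonzero real weights. Our constructions use very large weights and exact arithmetic, and we make no claim about numerical stability or training. The lower bounds concern the single-layer architecture of Definition 1. We do not know whether the size bound in Theorem 3(iii) is optimal.

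## Appendix A. Feedforward Neural Networks

We describe our networks as short programs.

**Definition 9.** A *program* with $w$ registers on a bounded set of inputs is a finite sequence of steps. A step replaces the register vector $z\in\mathbb R^w$ by $A_1(z)$ if $\ell(z)\ge0$, and by $A_0(z)$ otherwise, where $A_0,A_1,\ell$ are affine. Each test must have a *gap*: for some $\gamma'>0$, no value of $\ell(z)$ that occurs lies in $(-\gamma',0)$.

A gap is automatic when the tested quantity takes finitely many values. In particular, programs can compare and sort bounded integers. To run a subroutine conditionally, run it on a copy and then select the result.

**Lemma 10.** *A program with $w$ registers and $T$ steps is computed exactly, on its input set, by a ReLU network with $O(T)$ layers of width $O(w)$. Its size is therefore $O(w^2T)$.*

*Proof.* The outcome of a test is the bit $\beta=(1+\ell(z)/\gamma')_+-(\ell(z)/\gamma')_+$. For $|u|\le K$,

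$$
\beta u=(u+K\beta-K)_+-(-u+K\beta-K)_+ . \tag{6}
$$

All register values are bounded. Thus two hidden layers compute $A_0(z)+\beta(A_1(z)-A_0(z))$, carrying values by $u=u_+-(-u)_+$. ∎

The next lemma combines bit extraction (Bartlett et al., 1998), conditional rotations (Volder, 1959), and the doubling identity behind Viète's product.

**Lemma 11.** *Let $v$ range over a bounded set. Programs with $O(1)$ registers and $O(m)$ steps compute:*

*(a) $\lfloor u\rfloor$, for $u\in[0,2^m)$ with fractional part at most $1-\gamma$;*

*(b) $2^bv$ and $\cos(b\omega)v$, for integers $0\le b<2^m$ and a fixed $\omega$;*

*(c) $\lfloor\log S\rfloor$ from $S+u$, for integers $1\le S<2^{2^m}$ and $u\in[0,1/2]$.*

*A program with $O(1)$ registers and $O(m^2)$ steps computes:*

*(d) $v/\sin(\pi u/2^{m+1})$, for integers $0<u<2^{m+1}$.*

*Proof.* (a) For $j=m-1,\dots,0$, test whether $u\ge2^j$. If so, subtract $2^j$ from $u$ and add it to a counter. Each test has gap $\gamma$.

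(b) Run (a) on $b$. Whenever test $j$ succeeds, apply the fixed matrix $Q^{2^j}$ to other registers. In total this applies $Q^b$. Take $Q=2$, or take the plane rotation by $\omega$ and apply it to $(v,0)$.

(c) Start with $b=0$ and maintain $y=2^{-b}(S+u)$. For $j=m-1,\dots,0$, test whether $y\ge2^{2^j}$. If so, divide $y$ by $2^{2^j}$ and add $2^j$ to $b$. The test is equivalent to $S\ge2^{b+2^j}$, so this is binary search for $\lfloor\log S\rfloor$. A failing test fails by at least $2^{-b-1}\ge2^{-2^m}$.

(d) Repeat the following round $m$ times. First, if $u>2^m$, replace $u$ by $2^{m+1}-u$. Then, if $u<2^m$, multiply $v$ by $2\cos(\pi u/2^{m+1})$ using (b), and double $u$.

Both operations preserve $v/\sin(\pi u/2^{m+1})$ and keep $0<u<2^{m+1}$. The first preserves the exponent of $2$ in $u$, and the second increases it. After $m$ rounds we therefore have $u=2^m$, where the sine equals $1$. ∎

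If $S$ is a sum of at most $q$ distinct powers of two, all its exponents can be listed in $O(qm)$ steps. Repeat $q$ times: if the remainder is at least $1$, find its largest exponent by (c) and subtract that power using (b). Otherwise record a dummy value. An added $u\in[0,1/2]$ does not affect the result.

We also use the following published results.

**Proposition 12.**

*(a) (Leshno et al., 1993.) ReLU networks are uniformly dense in the continuous functions on any compact subset of $\mathbb R^D$.*

*(b) (Siegel, 2023, Theorem 1, with $p=q=\infty$.) Every function in the unit ball of $W^{s,\infty}((0,1)^D)$ is within uniform distance $O_{D,s}(L^{-2s/D})$ of a ReLU network of width $25D+31$ with $L$ hidden layers.*

*(c) (Gühring et al., 2020, Corollary 4.2.) For $s\ge2$ and $\varepsilon\in(0,1/2)$, one ReLU architecture with $O_{D,s}(\log(1/\varepsilon))$ layers and $O_{D,s}(\varepsilon^{-D/s}\log^2(1/\varepsilon))$ weights approximates every function in this ball uniformly within $\varepsilon$.*

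*(d) (Goldberg and Jerrum, 1995; Bartlett et al., 2019.) The signs of ReLU networks on a fixed directed acyclic graph with $S$ parameters and depth $L$ form a class of VC dimension $O(\min\{S^2,SL\log S\})$.*

## Appendix B. Auxiliary Results for Theorem 3

The construction of GMW reserves a coordinate for every pair of possible identifiers. We send moments of the features instead, and solve the resulting Vandermonde systems inside $\rho$. The interpolation points are cosines, so their differences factor into sines, by which Lemma 11(d) divides exactly. Recall that $\bar g=(\bar x,\bar a)$ is $g$ clipped to $[-B,B]$.

**Proposition 13.** *Fix $B,\gamma$, admissible message dimensions, and a ReLU network $\Phi:\mathbb R^D\to\mathbb R^l$. There are PENNs satisfying the following identities for all $g\in\mathbb R^D$, $r\in\mathcal R_{B,\gamma}$ and $k\in[N]$.*

*(a) For any integer $t\ge1$, we have $P(g,r)_k=\theta(r)\Phi(\sigma_{r,k}\bar g)$ with $1-2^{-t}\le\theta(r)\le1$, where $M(P)\le3M(\Phi)+C(m+t)$ and $L(P)\le L(\Phi)+C(m+t)$.*

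*(b) We have $P(g,r)_k=\Phi(\sigma_{r,k}\bar g)$, where $M(P)\le3M(\Phi)+Cm^2$.*

*If $\Phi$ ranges over a fixed architecture, so does $P$, with the same bounds in terms of the weights of that architecture.*

*Proof.* Each component clips the graph features it receives, using one ReLU layer. It computes the identifiers of the nodes it sees by Lemma 11(a). All later operations are programs with at most $C$ registers. Put $c_j=\cos(\pi b_j/2^m)$. These numbers are distinct, and by Lemma 11(b), multiplying a register by $c_j$ takes $O(m)$ steps.

*Step 1: the messages.* Define

$$
\psi(\tilde x_j,a_{ij},\tilde x_i)=\big(c_i^{\,p}\,\bar a_{ij}\big)_{p=0}^{N-2}\in\mathbb R^e. \tag{7}
$$

This vanishes when $a_{ij}=0$. Hence the sum $y_j$ over $i\in\mathcal N(j)$ equals the sum over all $i\ne j$. Put $z_j=(\bar x_j,y_j)\in\mathbb R^n$ and $q=\min(d_\phi,e)$. Let $\phi$ be the first $q$ coordinates of $\psi$. At node $k$, the network $\rho$ then knows the first $d+q$ coordinates of $z_k$.

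At node $j$, let $\alpha$ output $(c_j^{\,p}z_j)_{p=0}^{N-2}$, followed by the last $e-q$ coordinates of $c_j^{N-1}z_j$. Add $4NB\,2^{b_j}$ to the first output coordinate. The number of outputs is $D-d-q$, which is at most $d_\alpha$ by admissibility. Fill unused coordinates with zeros. These three networks have size and depth at most $Cm$.

*Step 2: the identifiers.* The first readout coordinate is

$$
4NB\,S+\sum_j\bar x_{j,1},\qquad S=\sum_j2^{b_j}.
$$

Dividing by $4NB$ and adding $1/4$ gives $S+u$ with $u\in[0,1/2]$. The procedure after Lemma 11 lists all identifiers in decreasing order. Thus $\rho$ can compute $S$ and remove $4NB\,S$ from the readout. It also knows $b_k$ and moves it to the front of the list. From now on we number the nodes in this order, which is the order given by $\sigma_{r,k}$.

*Step 3: elimination.* Put

$$
\Delta=\prod_{i<j}\Big(\frac{c_i-c_j}2\Big)^2 .
$$

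Let $I\subseteq[N]$ be fixed, and suppose that the registers hold $\mu_p=\sum_{j\in I}c_j^{\,p}v_j$ for $0\le p<|I|$. Replacing $\mu_p$ by $\mu_{p+1}-c_i\mu_p$ shortens the list by one and replaces each $v_j$ by $(c_j-c_i)v_j$. Doing this for all $i\in I\setminus\{j\}$ leaves

$$
v_j\prod_{i\in I\setminus\{j\}}(c_j-c_i).
$$

Multiplication by the remaining differences in $\Delta$ and by a fixed constant gives $\Delta v_j$. This takes at most $Cm$ steps.

Apply this procedure to each coordinate of the vectors $z_j$. For the first $d+q$ coordinates, subtract the known contribution of the first node and take $I=\{2,\dots,N\}$. For the other coordinates there are $N$ moments, and we take $I=[N]$. This yields $\Delta z_j$ for all $j$.

Next apply the procedure to $\Delta y_j$ with $I=[N]\setminus\{j\}$, which yields $\Delta^2\bar a_{ij}$. Multiply $\Delta\bar x_j$ by $\Delta$, and multiply the constant $1$ by $\Delta^2$. After at most $Cm$ steps in total, the registers hold

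$$
\big(\theta,\ \theta\,\sigma_{r,k}\bar g\big)\qquad\text{with }\theta=\Delta^2. \tag{8}
$$

*Step 4: normalization.* We have

$$
\frac{|c_i-c_j|}2=\sin\frac{\pi(b_i+b_j)}{2^{m+1}}\,\sin\frac{\pi|b_i-b_j|}{2^{m+1}} .
$$

So $\Delta^2$ is a product of $4N(N-1)$ sines of the form in Lemma 11(d), each lying in $[2^{-m},1]$. For (b), divide all entries of (8) by these sines. This gives $\theta=1$ in at most $Cm^2$ steps.

For (a), put $j_0=\lceil\log(4N^2m)\rceil$, so that initially $0\le-\log\theta\le2^{j_0}$. For $j=j_0,j_0-1,\dots,-t$, multiply all entries of (8) by $2^{2^j}$ if $2^{2^j}\theta\le1$. The tests have gaps because $\theta$ depends only on the set of identifiers. By induction, $0\le-\log\theta<2^j$ after step $j$. At the end, $1\ge\theta>2^{-2^{-t}}\ge1-2^{-t}$.

*Step 5: evaluation.* Append $\Phi$, carry $\theta>0$ through its layers, and replace each bias $\beta$ by $\beta\theta$. Since ReLU is positively homogeneous, the output is $\theta\,\Phi(\sigma_{r,k}\bar g)$.

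Passing the input as positive and negative parts doubles the first weight matrix. Carrying $\theta$ costs $L(\Phi)-1$ weights. We may assume $L(\Phi)-1\le M(\Phi)$, since a network with a zero weight matrix is constant and can be replaced by one layer. This last part therefore has at most $3M(\Phi)$ weights. Nothing before it depends on $\Phi$, and Lemma 10 completes the count. ∎

**Proposition 14.** *Fix $B,\gamma$, an integer $t\ge1$, and a ReLU network $\Phi$. There is a PENN with message dimensions $(0,1,1)$ and size at most $3M(\Phi)+C(m+t)$ such that*

$$
P(g,r)_k=\Phi\big(\sigma_{r,k}\,2^{-t}\lfloor2^tg\rfloor\big)
$$

*whenever $r\in\mathcal R_{B,\gamma}$, $\|g\|\le B$, and all entries of $2^tg$ have fractional part at most $1-\gamma$.*

*Proof.* Apply $q(u)=\lfloor2^t(u+B)\rfloor$ entrywise, using Lemma 11(a). Give node $j$ the record $(0,b_j,0,q(x_j))$, and give an edge $i\to j$ the record $(1,b_j,b_i,q(a_{ij}))$. Concatenating binary fields of fixed length turns the records into distinct integers with at most $C(m+t)$ bits.

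Let $\psi$ output $2^z$, where $z$ is the record of its edge. Let $\alpha$ add $2^z$ to its incoming sum, where $z$ is the record of its node. The readout is then a sum of at most $N^2$ distinct powers of two.

By the procedure after Lemma 11, $\rho$ lists the records. It splits them into fields by Lemma 11(a). It orders the identifiers according to $\sigma_{r,k}$ and uses comparisons to copy each rounded feature to its position, leaving zeros for absent edges. All these tests involve finitely many values, and they take at most $C(m+t)$ steps. Append $\Phi$ as in Step 5, with $\theta=1$. ∎

## Appendix C. Lower Bounds for Theorems 7 and 8

Let $g^0$ be the graph with $x_{j,1}=j/(N+1)$ and all other coordinates equal to $1/2$. Put $\eta=1/(4N+4)$, and let $U$ be the set of graphs with $|x_{j,1}-j/(N+1)|\le\eta$ for all $j$.

**Lemma 15.** *For every smooth $h:\mathbb R^D\to\mathbb R^l$, there is a smooth equivariant map $h^{\rm sym}$ all of whose rows equal $h$ on $U$. Its $C^s$ norm on $[0,1]^D$ is at most that of $h$ times a constant independent of $h$.*

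*Proof.* Fix a smooth cutoff $\chi$ that equals $1$ on $U$ and vanishes unless $|x_{j,1}-j/(N+1)|<2\eta$ for all $j$. Put $h^{\rm sym}(g)_k=\sum_\sigma(\chi h)(\sigma g)$. For $g\in U$, only the identity permutation contributes. The product rule gives the norm bound. ∎

**Proposition 16.** *Let $l=D$ and $f=\mathrm{id}^{\rm sym}$. If a PENN has continuous components and inadmissible message dimensions, then $\sup_{g\in[0,1]^D}\|f(g)-P(g,r)\|\ge\eta/\sqrt D$ for every $r$.*

*Proof.* Fix $r$. In each of the following cases, we let $p$ coordinates range over a Euclidean sphere of radius $\eta$ centered at their values in $g^0$, and we keep the other coordinates fixed.

- If $d_\psi<e$, vary the $p=e$ coordinates of the edges into node 2. The output at node 1 depends on them only through the $\psi$-sum at node 2.
- If $d_\alpha<D-n$, first delete all edges into node 1. Vary the $p=D-n$ coordinates of the other nodes and their incoming edges. The output at node 1 depends on them only through the readout.
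- If $d_\phi+d_\alpha<D-d$, vary the $p=D-d$ coordinates other than $x_1$. The output at node 1 depends on them only through its $\phi$-sum and the readout.

Each sphere lies in $U\cap[0,1]^D$, and the neighborhoods are constant on it. The output at node 1 therefore factors through a continuous map $S^{p-1}\to\mathbb R^{p-1}$. By the Borsuk–Ulam theorem, two antipodal graphs have the same output at node 1. Their target values differ by at least $2\eta/\sqrt D$ in the maximum norm. ∎

**Proposition 17.** *In the setting of Section 5, let $\delta\le1/4$ and let $\varepsilon$ be sufficiently small. Suppose that PENNs of size at most $W$ and depth at most $L$ achieve (1) for all $f\in\mathcal F$ and all $[0,1]^D$-valued $G$ independent of $R$. Then*

$$
\min\{W^2,\ WL\log(2W)\}\ge c\,\varepsilon^{-D/s},
$$

*where $c>0$ depends only on $N,d,d',l,s,\kappa$. The value $L=\infty$ is allowed.*

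*Proof.* Fix a smooth function $\zeta$ supported in $(-1/2,1/2)^D$ with $\zeta(0)=1$. Put $\lambda=A\varepsilon^{1/s}$ for a large constant $A$, and take $\varepsilon$ so small that $\lambda\le\eta$. The cube $Q=\{g:\|g-g^0\|\le\eta\}$ contains a grid $g_1,\dots,g_J$ of spacing $\lambda$ with $J\ge(\eta/\lambda)^D$. For $\xi\in\{\pm1\}^J$, put

$$
h_\xi(g)=2\varepsilon\sum_{u=1}^J\xi_u\,\zeta\big((g-g_u)/\lambda\big),
$$

repeated in all $l$ coordinates. The supports are disjoint, so the $C^s$ norm is $O(\varepsilon\lambda^{-s})=O(A^{-s})$. For large $A$, Lemma 15 gives $h_\xi^{\rm sym}\in\mathcal F$.

Let $G$ be uniform on the grid. By (1) and Fubini's theorem, for every $\xi$ there are a PENN $P$ within the given bounds and a fixed $r$ such that $P(g_u,r)_{1,1}$ has sign $\xi_u$ for at least $3J/4$ indices $u$. In particular, $W\ge1$.

All edges are present on $Q$. Unrolling the sums and absorbing $r$ into the biases therefore expresses $P(\cdot,r)_{1,1}$ on $Q$ as a ReLU network on a directed acyclic graph. After deleting neurons with no nonzero incoming parameter, this network has at most $S=CW$ parameters and depth $O(L)$. There are $2^{O(S\log S)}$ such graphs. By Proposition 12(d), each has VC dimension at most an integer

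$$
V=\Theta\big(\min\{S^2,SL\log S\}\big),\qquad V\ge S\log S .
$$

Suppose that $J>V$. By Sauer's lemma, all these networks together realize at most $2^{O(V)}(3J/V)^V$ sign patterns on the grid. The Hamming balls of radius $J/4$ around these patterns cover $\{\pm1\}^J$. Each ball has at most $2^{0.82J}$ elements, because the binary entropy of $1/4$ is less than $0.82$. Hence

$$
0.18\,J\le O(V)+V\log(3J/V),
$$

which forces $J=O(V)$. The same conclusion is trivial if $J\le V$. Since $J\ge(\eta/A)^D\varepsilon^{-D/s}$, the claim follows. ∎

## References

- A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.
- R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.
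- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- M. Bechler-Speicher, M. Eliasof, C.-B. Schönlieb, R. Gilad-Bachrach, A. Globerson. On the utilization of unique node identifiers in graph neural networks. arXiv:2411.02271, 2024.
- P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
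- I. Gühring, G. Kutyniok, P. Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. *Analysis and Applications* 18, 2020.
- R. Herzig, M. Raboh, G. Chechik, J. Berant, A. Globerson. Mapping images to scene graphs with permutation-invariant structured prediction. *NeurIPS*, 2018.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- R. Murphy, B. Srinivasan, V. Rao, B. Ribeiro. Relational pooling for graph representations. *ICML*, 2019.
- R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
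- O. Puny, H. Ben-Hamu, Y. Lipman. Global attention improves graph networks generalization. Preprint, 2020.
- R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.
- J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR* 24, 2023.
- J. W. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
- A. Soeteman, M. Benedikt, M. Grohe, B. ten Cate. How expressive are graph neural networks in the presence of node identifiers? arXiv:2601.21882, 2026.
- P. Tabaghi, Y. Wang. Universal representation of permutation-invariant functions on vectors and tensors. *ALT*, 2024.
- J. Volder. The CORDIC trigonometric computing technique. *IRE Transactions on Electronic Computers* EC-8, 1959.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR* 23, 2022.
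- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, A. Smola. Deep sets. *NeurIPS*, 2017.
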